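\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bW}{{\bm W}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bO}{{\bm\Omega}}
\newcommand{\ba}{{\bm a}}
\newcommand{\hP}{\widehat P_n}
\newcommand{\mP}{\bar P_n}
\newcommand{\tP}{\widetilde P_n}
\newcommand{\tL}{\widetilde L_n}
\newcommand{\hlam}{\hat\lambda}
\newcommand{\ulam}{\underline{\lambda}}

\title{A Short Proof of the Generalization Bound\\ for Learning from Biased Training Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

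\begin{abstract}
When training data come from several sources, each biased in a known way, the observations can be reweighted by Vardi's method before the empirical risk is minimized. Cl\'emen\c con and Laforgue proved that the reweighted risk is uniformly within $O(1/\sqrt n)$ of the true risk, with sub-Gaussian tails. The difficulty is that the weights solve a nonlinear system. For a general number of sources, existing finite-sample analyses localize the solution of this system and control the spectrum of a random Hessian matrix. This article gives a proof that needs neither step. We sort the ratios of the true normalizing constants to the estimated ones, cut the list at its widest gap, and add up the equations on one side of the cut. This bounds the error, for every dataset, by a constant times the supremum of one ordinary empirical process. The theorem follows in full, with no eigenvalue assumption and with constants that are polynomial in the parameters of the problem.
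\end{abstract}

\tableofcontents

\section{Introduction}

In statistical learning, a decision rule $\theta$ is judged by its risk $L(\theta)=\mathbb E_P[\psi(Z,\theta)]$, where $\psi$ is a loss function and $P$ is the unknown distribution of the test data. Empirical Risk Minimization (ERM) replaces $L$ by an average over $n$ observations. If these are drawn independently from $P$, the difference between the two is an empirical process, which classical inequalities bound uniformly in $\theta$ at the rate $1/\sqrt n$, see e.g., \cite{VW96}. A training set is often assembled from $K$ sources instead, none of which follows $P$ or even covers its support. The plain average then estimates the wrong quantity.

The biased sampling models of Vardi \cite{Vardi85} describe this situation. The density of each source with respect to $P$ is known up to a normalizing constant. The $K$ constants are estimated by solving a system of equations, and the solution determines one weight per observation. The same estimator is known as reverse logistic regression \cite{Geyer94} and as MBAR \cite{SC08}, and its asymptotic theory is due to Gill, Vardi and Wellner \cite{GVW88}. Cl\'emen\c con and Laforgue \cite{CL22} used these weights in ERM, and their main theorem is a nonasymptotic bound of order $1/\sqrt n$ on the uniform deviation of the weighted risk. Their proof first confines the solution to a compact set, by a recursion along a spanning tree. It then transfers an assumed lower bound on the curvature from a population Hessian to the empirical one, uniformly over a net of that set. Finally, it carries the error through three parameterizations of the constants. The same scheme is followed in \cite{CLV21} for approximately known biases.

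The closest later work we know of is that of Micaletto \cite{Mic26}, on the normalizing constants themselves. For $K=2$, the argument there is elementary: there is a single equation, which is monotone, so that its root can be located by checking a sign, as in \cite{Huber64}. For general $K$, Theorem~13 of \cite{Mic26} involves the population Hessian at the true parameter only. Its proof uses localization in the Hessian norm \cite{Bach10} and the matrix Chernoff inequality \cite{Tropp12}. That theorem is sharper than our bound on the constants, and together with a step such as Proposition~\ref{prop:risk} below it offers a second route to the result of \cite{CL22}.

We show here that monotonicity is enough for every $K$. Split the sources into two groups at the widest gap between their estimation errors. The sum of the equations in one group then behaves like the single equation of the two-sample problem. This rests on one algebraic identity (Lemma~\ref{lem:cut}), which is valid however far the estimate is from the truth. No localization is therefore needed, and no matrix appears in the proof. The same lemma gives existence and uniqueness of the solution, for which \cite{CL22} appeals to a theorem of Vardi. The only results we quote are the standard entropy bound for empirical processes and the bounded differences inequality, which make up the usual proof for unbiased data.

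The cut has precedents in other problems. Level sets of the estimation error are an established tool for the Bradley--Terry model and its relatives, see \cite{SY99,HXC23} and, recently, \cite{HLX26,YM26}. Splitting a sorted list at its largest gap is used for matrix scaling by Linial, Samorodnitsky and Wigderson \cite{LSW00}. For $K=2$, Lemma~\ref{lem:cut} is, up to a constant, a pointwise form of the lower bound on the mean of the estimating function in \cite[Lemma~C.1]{Mic26}. Our contribution is to show that a single cut reduces the theorem of \cite{CL22} to a deterministic inequality with a short proof.

Section~\ref{sec:background} sets out the model and the statement to be proved. Section~\ref{sec:main} lists the assumptions and gives the argument. The Appendix contains the proof of existence and uniqueness, and a routine entropy computation.

\section{Background and Preliminaries}\label{sec:background}

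We describe the data in Section~\ref{subsec:model} and the learning procedure in Section~\ref{subsec:erm}. We write $Qf=\int f\,dQ$ and $[K]=\{1,\ldots,K\}$. Bold letters stand for vectors in $(0,\infty)^K$. As is customary, suprema of empirical processes are taken to be measurable.

\subsection{Biased Sampling Models - Notation and Basic Identities}\label{subsec:model}

Let $P$ be a probability distribution on $\mathcal Z\subset\mathbb R^q$. Let $\omega_1,\ldots,\omega_K$ be known nonnegative functions on $\mathcal Z$, with unknown means $\Omega_k=P\omega_k\in(0,\infty)$. For each $k$, one observes $n_k\ge1$ points drawn from
\[
dP_k=\frac{\omega_k}{\Omega_k}\,dP .
\]
All $n=\sum_kn_k$ observations are independent. We set $\hlam_k=n_k/n$ and denote by $\hP$ the empirical distribution of the pooled sample. The following condition is implied by the standing Assumption~1 of \cite{CL22}.

\begin{assumption}\label{hyp:support}
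The function $\sum_k\omega_k$ is positive $P$-almost everywhere.
\end{assumption}

After removing a null set from $\mathcal Z$, we may suppose that it is positive everywhere. For a vector $\bW$, an index $k$ and a set $S\subset[K]$, define the functions
\[
m_\bW=\sum_{l=1}^K\frac{\hlam_l\,\omega_l}{W_l},\qquad
p_k^\bW=\frac{\hlam_k\,\omega_k}{W_k\,m_\bW},\qquad
p_S^\bW=\sum_{k\in S}p_k^\bW .
\]
The $p_k^\bW$ are nonnegative, add up to $1$, and do not change when $\bW$ is multiplied by a positive number. When $\bW=\bO=(\Omega_1,\ldots,\Omega_K)$, we simply write $m$, $p_k$ and $p_S$. The mean of $\hP$ is $\mP=\sum_k\hlam_kP_k$, whose density with respect to $P$ is $m$. Hence, for every bounded $f$ and every $S$,
\begin{equation}\label{eq:means}
\mP(f/m)=Pf,\qquad \mP\,p_S=\sum_{k\in S}\hlam_k .
\end{equation}

\subsection{Debiased ERM - The Procedure and its Guarantee}\label{subsec:erm}

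Vardi's procedure imitates \eqref{eq:means} with $\hP$ in place of $\mP$. One first solves in $\bW$ the system
\begin{equation}\label{eq:system}
\hP\,p_k^\bW=\hlam_k,\qquad k\in[K].
\end{equation}
This is the system $\widehat\Gamma_k(\bW)=1$ of \cite{CL22}, with the $k$-th equation multiplied by $\hlam_k$. The debiased distribution and the debiased risk are then
\begin{equation}\label{eq:risk}
\tP f=\frac{\hP(f/m_\bW)}{\hP(1/m_\bW)},\qquad \tL(\theta)=\tP\psi_\theta ,
\end{equation}
where $\psi_\theta=\psi(\cdot,\theta)$ and $\theta$ ranges over a set $\Theta$. Neither \eqref{eq:system} nor \eqref{eq:risk} depends on the scale of $\bW$, so we are free to normalize $\bW$ as we like.

Theorem~1 of \cite{CL22} asserts that, for all $t>0$ and $n\ge n_0$,
\begin{equation}\label{eq:CL}
\mathbb P\Big\{\sup_{\theta\in\Theta}\big|\tL(\theta)-L(\theta)\big|>\frac{\gamma}{\sqrt n}+t\Big\}
\le Me^{-cn}+M'e^{-c'nt^2}+(\sqrt n\,t)^rM''e^{-c''nt^2}.
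\end{equation}
The constants are allowed to depend on $K$, on the parameters $\ulam,\kappa,\varepsilon,C_\Theta,r$ introduced below, and on two further parameters $C_\lambda$ and $\sigma$, which we shall not need.

\section{Analysis of Debiased Empirical Risk Minimization}\label{sec:main}

Assumption~\ref{hyp:support} and the next four assumptions are in force from now on. They are taken from Assumptions~4, 5, 6 and~8 of \cite{CL22}.

\begin{assumption}\label{hyp:sizes}
For some $\ulam>0$, we have $\hlam_k\ge\ulam$ for every $k$.
\end{assumption}

\begin{assumption}\label{hyp:graph}
For some $\kappa\in(0,1]$, the graph on $[K]$ that joins $k\neq l$ whenever $P\{\omega_k\omega_l>0\}\ge\kappa$ is connected.
\end{assumption}

\begin{assumption}\label{hyp:omega}
For some $\varepsilon>0$, every $\omega_k$ takes its values in $\{0\}\cup[\varepsilon,1]$.
\end{assumption}

\begin{assumption}\label{hyp:entropy}
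The functions in $\mathcal F=\{\psi_\theta:\theta\in\Theta\}$ take their values in $[-1,1]$. For some $C_\Theta,r\ge1$, their covering numbers satisfy $\mathcal N(\zeta,\mathcal F,L_2(Q))\le(C_\Theta/\zeta)^r$ for all $\zeta\in(0,1]$ and all probability measures $Q$.
\end{assumption}

\begin{remark}
The conventions $\kappa\le1$ and $C_\Theta\ge1$ cost no generality. Two other hypotheses of \cite{CL22} are dropped: that each $\hlam_k$ is within $C_\lambda/\sqrt n$ of a limit, and that the second smallest eigenvalue of a Hessian matrix is at least $\sigma$ throughout a certain cube (Assumption~7 there).
\end{remark}

Set
\[
b=\ulam\,\varepsilon,\qquad A=\frac{12K}{\kappa b},\qquad v_S=p_S(1-p_S).
\]
Assumptions~\ref{hyp:sizes}--\ref{hyp:omega} are used only through the following lemma.

\begin{lemma}\label{lem:overlap}
We have $m\ge b$. Moreover, $\mP v_S\ge\kappa b/2$ for every nonempty $S\subsetneq[K]$.
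\end{lemma}

\begin{proof}
Since $\Omega_k\le1$, the term $\hlam_k\omega_k/\Omega_k$ of $m$ is at least $b$ wherever $\omega_k>0$. This gives $m\ge b$. Let $x$ and $y$ be the sums of these terms over $S$ and over its complement, so that $mv_S=xy/(x+y)$. Some edge of the graph joins an index $k\in S$ to an index $l\notin S$. On the set $\{\omega_k\omega_l>0\}$ we have $x,y\ge b$, hence $mv_S\ge b/2$. Therefore $\mP v_S=P(mv_S)\ge\kappa b/2$.
\end{proof}

The data will enter our bounds through a single random variable,
\[
\Delta=\sup_{h\in\mathcal H}\big|\hP h-\mP h\big|,
\qquad
\mathcal H=\big\{p_S,\;v_S: S\subset[K]\big\}\cup\big\{bf/m: f\in\mathcal F\cup\{1\}\big\}.
\]
The class $\mathcal H$ is not random, and its members take values in $[-1,1]$ by Lemma~\ref{lem:overlap}. Our aim is the inequality $\sup_\theta|\tL(\theta)-L(\theta)|\le A\Delta$. Section~\ref{subsec:solution} bounds the error in $\bW$, and Section~\ref{subsec:generalization} passes from $\bW$ to the risk.

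\subsection{Accuracy, Existence, and Uniqueness of the Solution}\label{subsec:solution}

As scale is irrelevant, we compare two vectors by means of
\[
\delta(\bV,\bW)=1-\frac{\min_kV_k/W_k}{\max_kV_k/W_k}\in[0,1),
\]
which vanishes exactly when they are proportional. The next lemma is the main step.

\begin{lemma}[Widest gap]\label{lem:cut}
Let $\delta=\delta(\bV,\bW)>0$. There is a nonempty set $S\subsetneq[K]$, containing no index at which $V_k/W_k$ is minimal, such that
\[
p_S^\bW-p_S^\bV\;\ge\;\frac{\delta}{K}\;p_S^\bV\big(1-p_S^\bV\big)\qquad\text{everywhere on }\mathcal Z .
\]
\end{lemma}

\begin{proof}
Put $a_k=V_k/W_k$, and scale $\bW$ so that $\max_ka_k=1$. Once sorted, the $a_k$ run from $1-\delta$ to $1$, so two consecutive values differ by at least $\delta/K$. Let $S$ be the set of indices above this gap. Then $a_k-a_l\ge\delta/K$ for all $k\in S$ and $l\notin S$.

By definition, $p_k^\bW=a_kp_k^\bV/\bar a$, where $\bar a=\sum_la_lp_l^\bV\in(0,1]$. As $\sum_lp_l^\bV=1$, we get
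\[
p_S^\bW-p_S^\bV=\frac1{\bar a}\sum_{k\in S}\sum_{l=1}^K(a_k-a_l)\,p_k^\bV p_l^\bV .
\]
The terms with $l\in S$ cancel by antisymmetry. The others add up to at least $(\delta/K)\,p_S^\bV(1-p_S^\bV)$, and $1/\bar a\ge1$.
\end{proof}

Averaging this inequality over the data bounds the error of any solution. The argument uses only one side of the equations. We record this in the statement, because it will also yield existence.

\begin{proposition}\label{prop:accuracy}
Let $\bW$ solve \eqref{eq:system} or, more generally, satisfy $\hP p_k^\bW\le\hlam_k$ for every $k$ at which $\Omega_k/W_k$ is not minimal. Then
\[
\delta(\bO,\bW)\le\frac{4K\Delta}{\kappa b}=\frac{A\Delta}{3}.
\]
\end{proposition}

\begin{proof}
We may assume that $\delta=\delta(\bO,\bW)>0$. Take $S$ from Lemma~\ref{lem:cut} with $\bV=\bO$. The hypothesis and \eqref{eq:means} give $\hP p_S^\bW\le\sum_{k\in S}\hlam_k=\mP p_S$, so that
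\[
\frac\delta K\,\hP v_S\;\le\;\hP p_S^\bW-\hP p_S\;\le\;\mP p_S-\hP p_S\;\le\;\Delta .
\]
By Lemma~\ref{lem:overlap}, $\hP v_S\ge\kappa b/2-\Delta$. Since $\delta/K\le1$, it follows that $\delta\kappa b/(2K)\le2\Delta$.
\end{proof}

The set $S$ depends on the data. This is harmless, since $\mathcal H$ contains $p_S$ and $v_S$ for all $S$.

\begin{proposition}\label{prop:existence}
If $A\Delta\le1$, then \eqref{eq:system} has a solution, which is unique up to a positive factor.
\end{proposition}

This follows quickly from the two preceding results, see Appendix~\ref{apx:existence}.

\subsection{Uniform Deviations of the Debiased Risk}\label{subsec:generalization}

A small relative error in $\bW$ changes every weight by a small relative amount. The effect on the risk is therefore small, whatever the size of the $\Omega_k$.

\begin{proposition}\label{prop:risk}
For any vector $\bW$, the function $\tL$ defined by \eqref{eq:risk} satisfies
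\[
\sup_{\theta\in\Theta}\big|\tL(\theta)-L(\theta)\big|\le2\,\delta(\bO,\bW)+\frac{4\Delta}{b}.
\]
\end{proposition}

\begin{proof}
Write $\delta=\delta(\bO,\bW)$, and scale $\bW$ so that $\min_k\Omega_k/W_k=1$. Comparing $m$ and $m_\bW$ term by term gives $1-\delta\le m/m_\bW\le1$. Fix $\theta$ and let $g=\psi_\theta-\tL(\theta)$. Then $|g|\le2$, and $\hP(g/m_\bW)=0$ by \eqref{eq:risk}. Hence
\[
\Big|\hP\frac gm\Big|=\Big|\hP\Big[\Big(1-\frac m{m_\bW}\Big)\frac gm\Big]\Big|
\le2\delta\,\hP\frac1m\le2\delta\Big(1+\frac\Delta b\Big)\le2\delta+\frac{2\Delta}b .
\]
Both $b\psi_\theta/m$ and $b/m$ belong to $\mathcal H$, and $|\tL(\theta)|\le1$. So $\hP(g/m)$ is within $2\Delta/b$ of $\mP(g/m)$, which equals $Pg=L(\theta)-\tL(\theta)$ by \eqref{eq:means}.
\end{proof}

Everything so far holds for each fixed dataset. The only probabilistic ingredient is the following standard bound, checked in Appendix~\ref{apx:delta}.

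\begin{lemma}\label{lem:delta}
There is a universal constant $C$ such that, for all $s>0$,
\[
\mathbb P\bigg\{\Delta>C\sqrt{\frac{K+r\log(eC_\Theta)}{n}}+s\bigg\}\le e^{-ns^2/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{hyp:support}--\ref{hyp:entropy}, let
\[
A=\frac{12K}{\kappa\,\ulam\,\varepsilon},\qquad \gamma=CA\sqrt{K+r\log(eC_\Theta)} .
\]
\begin{enumerate}
\item[(i)] For all $t>0$, with probability at least $1-e^{-nt^2/(2A^2)}$, every solution of \eqref{eq:system} satisfies
\[
\sup_{\theta\in\Theta}\big|\tL(\theta)-L(\theta)\big|\le\frac\gamma{\sqrt n}+t .
\]
\item[(ii)] If $n\ge4\gamma^2$, then with probability at least $1-e^{-n/(8A^2)}$, System~\eqref{eq:system} has a solution, unique up to a positive factor.
\end{enumerate}
Consequently, \eqref{eq:CL} holds with $M=M'=1$, $c=1/(8A^2)$, $c'=1/(2A^2)$, $n_0=4\gamma^2$, and without its third term. This is so even if the datasets that have no unique solution are counted in the event on its left-hand side.
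\end{theorem}

\begin{proof}
Since $4/b\le A/3$, Propositions~\ref{prop:accuracy} and~\ref{prop:risk} show that every solution satisfies
\begin{equation}\label{eq:deterministic}
\sup_{\theta\in\Theta}\big|\tL(\theta)-L(\theta)\big|\le A\Delta .
\end{equation}
Lemma~\ref{lem:delta} with $s=t/A$ gives $\mathbb P\{A\Delta>\gamma/\sqrt n+t\}\le e^{-nt^2/(2A^2)}$, which proves (i). If $n\ge4\gamma^2$, the choice $t=1/2$ gives $\mathbb P\{A\Delta>1\}\le e^{-n/(8A^2)}$, and (ii) follows from Proposition~\ref{prop:existence}. A union bound yields the last assertion.
\end{proof}

The guarantee for debiased ERM, Corollary~1 of \cite{CL22}, follows as usual.

\begin{corollary}
On the event of Theorem~\ref{thm:main}(i), any minimizer $\tilde\theta_n$ of $\tL$ satisfies
\[
L(\tilde\theta_n)-\inf_{\theta\in\Theta}L(\theta)\le\frac{2\gamma}{\sqrt n}+2t .
\]
\end{corollary}

\begin{proof}
For every $\theta$, we have $L(\tilde\theta_n)-L(\theta)\le(L-\tL)(\tilde\theta_n)+(\tL-L)(\theta)$.
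\end{proof}

\begin{remark}
Two other results of \cite{CL22} are special cases of Theorem~\ref{thm:main}. When $q=1$, the indicators of the half-lines $(-\infty,\tau]$ satisfy Assumption~\ref{hyp:entropy} with $C_\Theta=r=2$. This gives their Dvoretzky--Kiefer--Wolfowitz type inequality (Theorem~2 there). Next, their estimator $W_k/\hP(1/m_\bW)$ of $\Omega_k$ equals $\tP\omega_k$ by \eqref{eq:system}. Its concentration (Proposition~3 there) is thus the case $\mathcal F=\{\omega_1,\ldots,\omega_K\}$, with $C_\Theta=K$ and $r=1$.
\end{remark}

\begin{remark}
The constant $\gamma$ obtained in \cite{CL22} contains powers of $e^U$, where $U$ is at least $(2/(\kappa\ulam\varepsilon))^{K-1}\log(K/\varepsilon)$. This factor comes from the localization step. In Theorem~\ref{thm:main}, $\gamma$ is linear in $1/(\kappa\ulam\varepsilon)$ and polynomial in $K$. We do not claim that this dependence is optimal. For the normalizing constants, finer bounds in terms of the overlaps are given in \cite{Mic26}.
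\end{remark}

\section{Conclusion}

The generalization bound of Cl\'emen\c con and Laforgue follows from the deterministic inequality \eqref{eq:deterministic}, which comes from summing Vardi's equations over one side of a cut. Connectivity of the sources is used only to find one edge across that cut. Independence of the observations is used only in Lemma~\ref{lem:delta}, so the argument also applies to dependent samples with the same marginals, whenever a tail bound for $\Delta$ is available.

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:existence}}\label{apx:existence}

\emph{Existence.} Consider the smooth function
\[
D(\ba)=\hP\log\Big(\sum_{k=1}^Ka_kp_k\Big)-\sum_{k=1}^K\hlam_k\log a_k ,
\]
which is the potential used in \cite{GVW88,CL22}, up to a change of variables and an additive constant. Let $\ba$ minimize $D$ on the cube $[1/2,1]^K$. Dividing $\ba$ by its largest coordinate keeps it in the cube and does not change $D$, so we may assume that $\max_ka_k=1$. Put $W_k=\Omega_k/a_k$. A coordinate $a_k>1/2$ can be decreased without leaving the cube, and therefore
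\begin{equation}\label{eq:onesided}
\hP p_k^\bW-\hlam_k=a_k\,\partial_kD(\ba)\le0\qquad\text{whenever }a_k>1/2 .
\end{equation}
This covers every $k$ at which $a_k$ is not minimal. Proposition~\ref{prop:accuracy} then gives $1-\min_ka_k\le A\Delta/3\le1/3$. Thus all the $a_k$ exceed $1/2$, and \eqref{eq:onesided} holds for every $k$. The $K$ left-hand sides add up to $0$, so they all vanish, and $\bW$ solves \eqref{eq:system}.

\smallskip\noindent
\emph{Uniqueness.} Suppose that $\bV$ and $\bW$ are solutions with $\delta(\bV,\bW)>0$, and take $S$ from Lemma~\ref{lem:cut}. Since $\hP p_S^\bW=\hP p_S^\bV$, the lemma forces $p_S^\bV(1-p_S^\bV)$ to vanish at every observation. The zero set of this function does not depend on $\bV$, so $\hP v_S=0$. Lemma~\ref{lem:overlap} now gives $\Delta\ge\kappa b/2$, which contradicts $A\Delta\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:delta}}\label{apx:delta}

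We use two textbook facts. Let $Z_1,\ldots,Z_n$ be independent, not necessarily identically distributed. Let $\mathcal H$ be a class of functions with values in $[-1,1]$, and put
\[
\Delta=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\big(h(Z_i)-\mathbb Eh(Z_i)\big)\Big|,
\qquad N(\zeta)=\sup_Q\mathcal N(\zeta,\mathcal H,L_2(Q)).
\]
Then, for a universal constant $C_0$ and all $s>0$,
\[
\mathbb E\Delta\le\frac{C_0}{\sqrt n}\int_0^1\sqrt{\log\big(2N(\zeta)\big)}\,d\zeta,
\qquad
\mathbb P\{\Delta>\mathbb E\Delta+s\}\le e^{-ns^2/2}.
\]
The first is symmetrization followed by Dudley's entropy bound \cite[Lemma~2.3.6 and Corollary~2.2.8]{VW96}. The second is the bounded differences inequality \cite{McD89}, as changing one observation moves $\Delta$ by at most $2/n$.

It remains to bound $N(\zeta)$ for our class. Multiplication by $b/m\in(0,1]$ does not increase distances in $L_2(Q)$, and $\mathcal H$ has at most $2^{K+1}+1$ members besides the $b\psi_\theta/m$. Hence $2N(\zeta)\le2^{K+3}(C_\Theta/\zeta)^r$ for $\zeta\le1$. By Jensen's inequality, the integral above is at most
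\[
\Big(\int_0^1\log\big(2N(\zeta)\big)\,d\zeta\Big)^{1/2}
\le\sqrt{(K+3)\log2+r\log(eC_\Theta)}\le2\sqrt{K+r\log(eC_\Theta)} .
\]
The lemma follows with $C=2C_0$.\qed

\end{document}
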